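# A Short Proof That Binary Market Scoring Rules Pool the Opinions of Myopic Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Das (2015) showed that when myopic risk-averse agents trade in turn with a well-behaved market scoring rule on a binary event, the price is an opinion pool of the starting price and the agents' beliefs. We give a short proof of this theorem. A trader's risk-neutral probability is a decreasing function of her report, and the pooling axioms are elementary properties of the fixed point of such a function. One tangent-line inequality shows that she chooses the feasible report nearest to that fixed point. The argument also covers binding budgets, which the original proof does not treat. Unanimity, boundedness and weak monotonicity always hold. Strict monotonicity holds exactly when no agent can be led to exhaust her budget.

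## 1 Introduction

How does a market price come to reflect the views of many traders? Under a *market scoring rule* (MSR; Hanson [2003]), a myopic risk-neutral trader replaces the price with her own belief, so earlier traders leave no trace. A risk-averse trader stops part of the way there. Chakraborty and Das [2015, Theorem 1] proved that, for a binary event and under smoothness conditions, myopic risk-averse traders therefore turn the price into an *opinion pool*: a unanimous, bounded and monotone function of the starting price and their beliefs.

Their proof differentiates expected utility twice and locates its critical point by a sign analysis in three cases. It then obtains monotonicity from two implicit differentiations, and checks that each axiom survives composition.

In this paper, we replace those calculations with two observations.

1. The trader's risk-neutral probability decreases with her report, increases with her belief and with the old price, and equals her belief if she does not trade. Its fixed point therefore lies between the old price and her belief, and increases with both.
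2. At the feasible report nearest to this fixed point, the tangent lines of her utility reduce her problem to a risk-neutral one, which the definition of a proper scoring rule settles.

Neither step differentiates the scoring rule or the marginal utility. Smoothness enters only at the end, where one line gives the positive partial derivatives asserted in the original supplement.

Section 3 contains the whole proof, under the original hypotheses. Those hypotheses allow an agent to stake her entire budget, and in that event strict monotonicity is false (Section 3.1). We prove the weak form in all cases and the strict form in every case in which it is true.

### 1.1 Related Work

The closest work is that of Chakraborty and Das [2015], and we know of no other proof of their general theorem. The model, the fixed-point equation and its odds form, the interval of feasible prices, and the reduction to a single trade all come from their paper. We use none of their lemmas. Our contribution is the shorter argument and the treatment of binding budgets.

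That a scoring rule elicits probabilities weighted by marginal utility goes back to Winkler and Murphy [1970] and Kadane and Winkler [1988]. Offerman et al. [2009] correct reports for this distortion, and Peysakhovich and Plagborg-Møller [2012] show that risk-averse forecasters shade binary reports toward one half. Chambers et al. [2019] characterize optimal reports for general preferences by duality. Our tangent-line step is a standard supporting-hyperplane argument in the same spirit. Comparing fixed points by order instead of by differentiation is also a standard device (Milgrom and Roberts [1994]).

For markets, Abernethy et al. [2014] compute the price update of exponential-utility traders, while Sethi and Vaughan [2016] and Yu et al. [2022] study convergence under repeated trading. Fortnow and Sami [2012] show, in a multi-outcome setting, that a budget can make an open set of beliefs produce the same report. Section 3.1 is a simple instance of that effect.

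## 2 Model and definitions

There is an uncertain event $X\in\{0,1\}$, and agent $i\in\{1,\dots,n\}$ assigns probability $\pi_i\in(0,1)$ to $X=1$.

### 2.1 Opinion Pool (OP)

We use the axioms of Garg et al. [2004].

**Definition 1.** A function $f:(0,1)^k\to(0,1)$ is a *valid opinion pool* if it satisfies:

1. **Unanimity:** $f(p,\dots,p)=p$.
2. **Boundedness:** $f$ lies between its smallest and largest arguments.
3. **Monotonicity:** $f$ is nondecreasing in each argument.

It is *strictly valid* if, in addition, all its partial derivatives exist and are positive everywhere.

The strict version is the one used in the supplement of Chakraborty and Das [2015]. Note that unanimity is a special case of boundedness.

### 2.2 Market Scoring Rule (MSR)

A scoring rule pays $s_x(p)$ for the report $p\in[0,1]$ when $X=x$. It is *regular* if all scores are finite, except that $s_1(0)$ and $s_0(1)$ may be $-\infty$. A report with an infinite score is never optimal for the agents below, so we discard such reports. The rule is *strictly proper* if

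$$r\,[s_1(p)-s_1(r)]+(1-r)\,[s_0(p)-s_0(r)]<0\qquad\text{whenever }p\ne r. \tag{1}$$

It follows that *$s_1$ is strictly increasing and $s_0$ is strictly decreasing*. Indeed, for $p<p'$ the affine function $t\mapsto t[s_1(p')-s_1(p)]+(1-t)[s_0(p')-s_0(p)]$ is negative at $t=p$ and positive at $t=p'$ by (1). It is therefore negative at $0$ and positive at $1$.

An MSR opens at a price $p_0\in(0,1)$, and agents $1,\dots,n$ then trade once each. An agent who moves the price from $q$ to $p$ receives

$$c_x(p,q)=s_x(p)-s_x(q)$$

in outcome $x$. We write $p_i$ for the price after agent $i$ trades.

**Definition 2.** An MSR is *well-behaved* if its scoring rule is regular and strictly proper, and $s_x(p)=G(p)+G'(p)(x-p)$ for a continuous convex function $G$ that is three times differentiable on $(0,1)$, with $G''>0$ there.

In this case $s_x'(p)=G''(p)(x-p)$. Hence the scores are continuously differentiable on $(0,1)$, with $s_1'>0>s_0'$.

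## 3 The price under myopic risk-averse trading

Agent $i$ has a wealth floor $c_i^{\min}\in[-\infty,0]$ and a continuous utility $u_i$ for wealth $c\ge c_i^{\min}$. Above the floor, $u_i$ is twice continuously differentiable, with $u_i'>0>u_i''$. Values at the floor are understood as limits, so $u_i(c_i^{\min})=-\infty$ and $u_i'(c_i^{\min})=\infty$ are allowed.

At price $q$, a report $p$ is *feasible* if $c_x(p,q)\ge c_i^{\min}$ for both $x$. A myopic agent maximizes

$$U(p)=\pi_i\,u_i(c_1(p,q))+(1-\pi_i)\,u_i(c_0(p,q))$$

over feasible reports. She *exhausts her budget* if her chosen report has $c_x(p,q)=c_i^{\min}$ for some $x$.

**Theorem 1.** *Let such agents trade with a well-behaved MSR. Then each agent has a unique optimal report, and for every $i$ the price $p_i$, as a function of $(p_0,\pi_1,\dots,\pi_i)\in(0,1)^{i+1}$, has the following properties.*

*(a) It is a valid opinion pool.*

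*(b) Its partial derivatives exist and are positive at every input at which none of agents $1,\dots,i$ exhausts her budget.*

*Agent $j$ never exhausts her budget if $c_j^{\min}=-\infty$, or if $c_j^{\min}<0$ and $u_j'(c_j^{\min})=\infty$. If all agents are of these two kinds, the pool is therefore strictly valid.*

**Proof.** Consider one trade at price $q\in(0,1)$, and drop the agent's index. If $c^{\min}=0$, her only feasible report is $q$. That update is a valid pool and exhausts her budget, so assume $c^{\min}<0$.

Let $m=u'$, continued below a finite floor by $m(c)=u'(c^{\min})+c^{\min}-c$. Then $m:\mathbb R\to(0,\infty]$ is continuous and nonincreasing, and is strictly decreasing where finite. For $p\in(0,1)$, define the agent's *risk-neutral probability* $\rho(p)\in[0,1]$ by

$$\frac{\rho(p)}{1-\rho(p)}=\frac{\pi}{1-\pi}\cdot\frac{m\big(s_1(p)-s_1(q)\big)}{m\big(s_0(p)-s_0(q)\big)}. \tag{2}$$

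One of the two arguments of $m$ is nonnegative, so the ratio is never $\infty/\infty$. Since $s_1$ increases while $s_0$ and $m$ decrease, we can read off from (2):

> $\rho$ is continuous, decreasing in $p$, and increasing in $q$ and in $\pi$, strictly so wherever $0<\rho<1$. Moreover, $\rho(q)=\pi$.

**Lemma 1.** *The map $\rho$ has a unique fixed point $z\in(0,1)$. It lies between $q$ and $\pi$, and is strictly increasing in each.*

*Proof.* The function $\rho(p)-p$ is continuous and strictly decreasing. At $p=q$ it equals $\pi-q$. At $p=\pi$ it equals $\rho(\pi)-\rho(q)$, which has the sign of $q-\pi$. So it has exactly one zero $z$, which lies between $q$ and $\pi$. Raising $q$ or $\pi$ makes the function positive at the old zero, and so moves the zero to the right. ∎

The feasible reports form an interval containing $q$, with endpoints

$$p^{\min}=\inf\{p: s_1(p)\ge s_1(q)+c^{\min}\},\qquad p^{\max}=\sup\{p: s_0(p)\ge s_0(q)+c^{\min}\}.$$

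Both endpoints are nondecreasing in $q$ and independent of $\pi$.

**Lemma 2.** *The unique optimal report is $r=\operatorname{median}\{p^{\min},z,p^{\max}\}$. The marginal utilities $m_x=u'(c_x(r,q))$ at this report are finite.*

*Proof.* The point $r$ lies between $q$ and $z$, hence in $(0,1)$, and it is feasible by continuity of the scores. Also, $\rho(r)$ lies between $\rho(q)=\pi$ and $\rho(z)=z$, so $m_0$ and $m_1$ are finite by (2).

Put $\lambda=\pi m_1+(1-\pi)m_0>0$. For any feasible $p\ne r$, write $\Delta_x=s_x(p)-s_x(r)$. Then

$$\begin{aligned}
U(p)-U(r)&\le \pi m_1\Delta_1+(1-\pi)m_0\Delta_0 &&\text{(concavity of $u$)}\\
&=\lambda\,[\rho(r)\Delta_1+(1-\rho(r))\Delta_0] &&\text{(by (2))}\\
&\le\lambda\,[r\Delta_1+(1-r)\Delta_0]\\
&<0 &&\text{(by (1)).}
\end{aligned}$$

The third line says that $(\rho(r)-r)(\Delta_1-\Delta_0)\le0$. The two factors have the signs of $z-r$ and $p-r$, and $(z-r)(p-r)\le0$ because $r$ is the point of the feasible interval nearest to $z$. ∎

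For (a), the two lemmas show that each new price lies between the old price and the trader's belief. It is also nondecreasing in both, being a median of three nondecreasing functions. By induction, $p_i$ lies between the extremes of $p_0,\pi_1,\dots,\pi_i$ and is nondecreasing in each of them.

For (b), if the agent does not exhaust her budget, then $r$ is interior to the feasible interval, so $r=z$. There $\rho$ is continuously differentiable, and (2) gives $\partial_p\rho<0$ and $\partial_q\rho,\partial_\pi\rho>0$. By the implicit function theorem, $z$ is continuously differentiable nearby, with

$$\partial_\theta z=\frac{\partial_\theta\rho}{1-\partial_p\rho}>0,\qquad\theta\in\{q,\pi\}.$$

By continuity $z$ stays feasible nearby, so $r=z$ there as well. The chain rule now gives (b).

Finally, the payoffs at $r$ are finite, and so are their marginal utilities by Lemma 2. Neither payoff can therefore equal a floor that is $-\infty$ or at which $u'=\infty$. □

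Two points are worth recording. First, when the budget is not exhausted, the equation $r=\rho(r)$ says that the MSR elicits the agent's risk-neutral probability. This recovers Lemma 3 of Chakraborty and Das [2015], and our Lemma 1 then gives their Lemma 4.

Second, Lemmas 1 and 2 need only a regular, strictly proper rule that is continuous on $(0,1)$, and a marginal utility that is positive, continuous and strictly decreasing. Under these weaker hypotheses, (a) still holds, and $p_i$ is strictly increasing in each argument provided that no agent can exhaust her budget.

### 3.1 Binding budgets and strict monotonicity

The budget condition in Theorem 1(b) cannot be dropped.

**Proposition 1.** *Under the hypotheses of Theorem 1, $p_n$ is a strictly valid pool if and only if there is no input at which an agent exhausts her budget. If there is such an input, $p_n$ even fails to be strictly increasing in that agent's belief.*

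*Proof.* Sufficiency is Theorem 1(b). Conversely, suppose that $c_0(p_j,p_{j-1})=c_j^{\min}$ at some input. Then $p_j$ is agent $j$'s largest feasible report. Raising $\pi_j$ cannot lower $p_j$, by Theorem 1(a), and cannot raise it either. So $p_j$ and all later prices are unchanged. If instead $c_1(p_j,p_{j-1})=c_j^{\min}$, lower $\pi_j$ and argue in the same way. ∎

**An example with the logarithmic MSR:** Take $s_1(p)=\ln p$, $s_0(p)=\ln(1-p)$, $q=1/2$, and $u(c)=1-e^{-c}$ on $c\ge-\ln2$. These choices meet all the hypotheses of the original theorem. The feasible interval is $[1/4,3/4]$, and (2) gives

$$\rho(3/4)=\frac{\pi}{3-2\pi},$$

which is at least $3/4$ exactly when $\pi\ge9/10$. Every such belief produces the same price, $3/4$. For $\pi>9/10$, that price is not the agent's risk-neutral probability.

The original fixed-point lemma and strict monotonicity claim must therefore be read with the proviso that budgets do not bind. The two utility families that Chakraborty and Das [2015] study in detail are unaffected: one has no floor, and the other has infinite marginal utility at a negative floor.

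## 4 Discussion and future work

For a binary event, the pooling property follows from the monotonicity of the single expression (2), together with concavity and propriety. A budget merely truncates the resulting fixed point. The tangent-line inequality has an evident analogue for more than two outcomes, but Lemma 1 relies on the ordering of the real line. A natural next step is to determine which monotonicity axioms an MSR satisfies on a higher-dimensional simplex.
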